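# On Noncomputable Settling Times of Systems with a Lyapunov Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov density guarantees that almost all solutions of a forward complete system converge to an equilibrium. We ask whether it also bounds the time they take. We construct a forward complete polynomial system with integer coefficients that has the Lyapunov density $|x|^{-\alpha}$, and a set of initial states of positive measure whose settling times have no computable upper bound. In fact, every upper bound computes the halting problem. We then determine how much the density inequality must be strengthened to give a rate. For strict densities of a given finite order, the inequality $\nabla\cdot(\rho F)\ge\kappa(|x|)\rho|F|/|x|$ near the equilibrium, with $\kappa$ positive, continuous and nondecreasing, gives an explicit rate for almost all solutions if $\int_0^1\kappa(r)\,dr/r=\infty$. If the integral is finite, almost all solutions can converge arbitrarily slowly, already in dimension four with one fixed density.

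## I. Introduction

Rantzer [1] showed that convergence of almost all solutions to an equilibrium can be certified by a density $\rho$ with $\nabla\cdot(\rho F)>0$. Vaidya and Mehta [2] gave a discrete-time version, and obtained geometric decay under a uniform inequality. Karabacak, Wisniewski and Leth [3] proved density theorems in discrete and continuous time that need neither a compact state space nor local attraction. More recently, Lorenzetti and Weiss [4] characterized almost global attractivity by the strong stability of Frobenius-Perron semigroups. The convergence theorems of [1], [3] and [4] give no rate. Lyapunov functions, in contrast, do give rates [5]. For instance, a strict polynomial Lyapunov function for a polynomial system implies decay like a power of $t$, by the Łojasiewicz inequality. One may hope for the same from a rational density, because the duality argument of [3] bounds the total time spent away from the equilibrium.

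In this paper, we show that no such improvement is possible. The obstruction is a computation embedded in the flow. Simulation of machines by clocked differential equations goes back to Branicky [6] and, for polynomial equations, to Graça, Campagnolo and Buescu [7]. It has produced noncomputable basins of attraction [8], undecidability of Lyapunov stability [9], and computation from open sets of initial data [10]. Our problem has an additional difficulty: correcting the errors of a simulation contracts volume, whereas a Lyapunov density requires a weighted volume to expand everywhere. We overcome this by making solutions retrace the computation backwards, in the spirit of Bennett's reversible computing [11].

Let us consider the system
$$\dot x=F(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $F$ is continuously differentiable, $F(0)=0$, and all solutions $\phi_t(x)$ exist for $t\ge0$. We call $\rho\in C^1(\mathbb R^n\setminus\{0\})$ a *strict Lyapunov density* if $\rho>0$ and $\nabla\cdot(\rho F)>0$ at every $x\neq0$, and $\rho$ is integrable outside every ball around the origin. By [3], where the inequalities are needed only almost everywhere, almost all solutions then converge to $0$. The *settling time* of $x$ is
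$$T_x(\nu)=\sup\{t\ge0:|\phi_t(x)|\ge1/\nu\},\qquad \nu=1,2,\dots,$$
with $\sup\emptyset=0$.

**Main result:** There is a polynomial system (1) with integer coefficients and strict Lyapunov density $|x|^{-\alpha}$ such that, for all $x$ in a set of positive measure, no computable function bounds $T_x$.

Section II collects the tools. Section III states and proves a stronger form of the main result. Section IV finds the exact margin in the density inequality that restores a rate, and Section V gives examples.

## II. Preliminary Definitions and Tools

A density has *order* $k>0$ if $\int\min(|x|,1)^k\rho(x)\,dx<\infty$. The letter $C$ denotes constants that may change from line to line.

### A. An Occupation Inequality

The following lemma is a weighted form of the duality argument in [1] and [3].

**Lemma II.1.** *Let $F$ be a $C^1$ vector field on $\mathbb R^n\setminus\{0\}$ whose solutions exist in this set for all $t\ge0$. Let $\rho>0$ be $C^1$, with $g=\nabla\cdot(\rho F)>0$. Put $\gamma=g/\rho$ and $\Gamma_t(x)=\int_0^t\gamma(\phi_s(x))\,ds$. Then, for every Borel function $f\ge0$,*
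$$\int g(x)\int_0^\infty e^{\Gamma_t(x)/2}f(\phi_t(x))\,dt\,dx\le2\int f\rho\,dx. \tag{2}$$

*Proof.* Liouville's formula gives $\rho(\phi_t(x))\det D\phi_t(x)=\rho(x)e^{\Gamma_t(x)}$. After the substitution $y=\phi_t(x)$, the left side of (2) becomes
$$\int f(y)\rho(y)\int\gamma(\phi_{-t}(y))\exp\Big(-\tfrac12\int_0^t\gamma(\phi_{-s}(y))\,ds\Big)dt\,dy.$$
Here $t\ge0$ runs over the interval on which $\phi_{-t}(y)$ exists. The inner integral is at most $2$. ∎

In particular, if (1) has a strict Lyapunov density of order $k$, then almost every solution spends total time at most $C(x)\nu^k$ in $\{|y|\ge1/\nu\}$.

### B. Inversion

For a $C^1$ vector field $G(\zeta)$ on $\mathbb R^n\setminus\{0\}$ and a positive $C^1$ function $h$ on this set, define
$$F(x)=h(x)\,(|x|^2I-2xx^{T})\,G(x/|x|^2),\qquad\rho(x)=\frac{|x|^{-2n}}{h(x)}. \tag{3}$$
The inversion $x=\zeta/|\zeta|^2$ carries $G$ to $F/h$ and Lebesgue measure to $|x|^{-2n}dx$. It therefore maps the oriented orbits of $G$ onto those of $F$, and
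$$\nabla\cdot(\rho F)(x)=|x|^{-2n}(\nabla\cdot G)(x/|x|^2). \tag{4}$$

### C. A Counter Machine

Let $\mathcal K\subset\{1,2,\dots\}$ be the halting set, and let $e_1,e_2,\dots$ be a computable enumeration of it without repetitions. Every algorithm can be executed by a finite program that increments, decrements and tests for zero finitely many nonnegative integer registers [12].

We fix the following program. Its first step raises register 1 from $0$ to $1$. Then, for $l=1,2,\dots$, it computes $e_l$ in the other registers and moves register 1 monotonically to the value $e_l$.

Add one register per instruction, equal to $1$ when that instruction is active and to $0$ otherwise. The configurations $N_j\in\mathbb N^J$ then satisfy
$$N_{j+1}=N_j+d(\chi(N_j)),$$
where $\chi(N)\in\{0,1\}^J$ marks the positive entries of $N$, and $d:\{0,1\}^J\to\{-1,0,1\}^J$. We extend $d$ by multilinear interpolation. The extension has integer coefficients and maps $[0,1]^J$ into $[-1,1]^J$.

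Let $m_j$ be the first entry of $N_j$. Then $m_0=0$, $m_j\ge1$ for $j\ge1$, $|m_{j+1}-m_j|\le1$, and $m_j\to\infty$. A *run of height* $r\ge1$ is a triple $(r,i,j)$, with $i<j\le\infty$, such that
$$m_i=r-1,\qquad m_l\ge r\ \text{ for }i<l\le j,\qquad m_{j+1}=r-1\ \text{ if }j<\infty.$$
The run is *finite* if $j<\infty$.

**Lemma II.2.** *If $B:\mathbb N\to\mathbb N$ satisfies $j\le B(i)$ for every finite run $(r,i,j)$, then $\mathcal K$ is computable from $B$.*

*Proof.* Given $e\ge1$, search for $i$ such that $m_i=e$ and $m_l>e$ for $i<l\le\max(B(i),i)+1$. The search ends because $m_j\to\infty$. The run starting at this $i$ must be infinite, so register 1 never holds $e$ again. Hence $e\in\mathcal K$ if and only if the program has enumerated $e$ by step $i$. ∎

## III. Polynomial Case

In this section, we prove the main result in the following form.

**Theorem III.1 (Noncomputable settling times).** *There are an integer $n$, an even integer $\alpha>2n$, and a polynomial vector field $F$ on $\mathbb R^n$ with integer coefficients, such that:*

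*(a) $F(0)=0$, all solutions are bounded for $t\ge0$, and*
$$\nabla\cdot\big(|x|^{-\alpha}F\big)=|x|^{-2n}\qquad(x\ne0).$$
*In particular, $|x|^{-\alpha}$ is a strict Lyapunov density.*

*(b) For every $x$ in a set of positive Lebesgue measure, $\phi_t(x)\to0$, and $\mathcal K$ is computable from every $B:\mathbb N\to\mathbb N$ that satisfies $B(\nu)\ge T_x(\nu)$ for all large $\nu$.*

*Remark 1.* The density has order $\alpha$. Thus, for almost every $x$ in (b), the total time spent outside the ball of radius $1/\nu$ is $O(\nu^\alpha)$, although the last time spent there has no computable bound.

*Remark 2.* The halting set cannot be replaced by anything harder. Let (1) be polynomial with integer coefficients, and let almost all solutions tend to $0$. Its flow is computable, so the set
$$\{x:|x|<\nu,\ |\phi_t(x)|>1/(2\nu)\text{ for some }t>T\}$$
is the union of a list of rational boxes computable from the integers $\nu,T$. Whether its measure exceeds $2^{-\nu}$ can therefore be decided from $\mathcal K$. This measure tends to zero as $T\to\infty$, so from $\mathcal K$ we can find $T=B(\nu)$ for which it is at most $2^{-\nu}$. By the Borel–Cantelli lemma, almost every $x$ has $T_x(\nu)\le B(\nu)$ for all large $\nu$.

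The construction has three steps. We simulate the machine with an independent variable $s$. We then let a planar Hamiltonian flow move $s$ back and forth. Finally, we add two variables to make the divergence constant, and invert.

### A. Simulation

We use the two-register clock of [6], [7], with thresholds that tolerate errors in their own initial values. The variables are $p,q,\lambda\in\mathbb R$, $a,b\in\mathbb R^J$, and $w_\iota\in\mathbb R$ for $\iota\in\{+,-,1,\dots,J\}$. Put
$$Z_+=p,\qquad Z_-=-2p-1,\qquad Z_l=a_l-1\quad(1\le l\le J).$$
With a prime denoting $d/ds$, consider
$$\begin{aligned}
&p'=q,\qquad q'=-p,\qquad\lambda'=\lambda,\\
&b'=w_+\,d(w_1,\dots,w_J),\qquad a'=16\,w_-(b-a),\\
&w_\iota'=w_\iota(1-w_\iota)(\lambda Z_\iota)'.
\end{aligned} \tag{5}$$
Expanding $(\lambda Z_\iota)'$ by the first two lines gives a polynomial system $u'=Q(u)$ with integer coefficients.

Fix $\varepsilon=1/100$, and let $\|\cdot\|$ be the maximum norm. Let $\mathcal U$ be the set of initial values with
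$$p=0,\quad1<q<2,\quad\lambda>\lambda_*,\quad\|a-\pi N_0\|<\varepsilon/4,\quad\|b-\pi N_0\|<\varepsilon/4,$$
$$0<w_\iota<1,\qquad\Big|\log\frac{w_\iota}{1-w_\iota}-\lambda Z_\iota\Big|<1.$$
It is a nonempty open subset of the hyperplane $p=0$.

**Lemma III.2.** *If $\lambda_*\ge2$ is large enough, every solution of (5) starting in $\mathcal U$ exists for $s\ge0$ and is $O(e^s)$. Moreover, for each $j\ge0$:*

*(i) On $[2\pi j,2\pi j+\pi]$, $a$ is within $\varepsilon$ of $\pi N_j$, and $b$ is within $\varepsilon$ of the segment $[\pi N_j,\pi N_{j+1}]$.*

*(ii) On $[2\pi j+\pi,2\pi j+2\pi]$, $b$ is within $\varepsilon$ of $\pi N_{j+1}$, and $a$ is within $\varepsilon$ of that segment.*

*Proof.* The quantity $\log(w_\iota/(1-w_\iota))-\lambda Z_\iota$ is conserved. Hence $0<w_\iota<1$ and
$$|w_\iota-1_{\{Z_\iota>0\}}|\le e^{1-\lambda|Z_\iota|}. \tag{6}$$
Also $\|b'\|\le1$, and $a(s)$ is a convex combination of $a(0)$ and earlier values of $b$. This gives existence and the growth bound. Note that $p=q(0)\sin s$.

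Write $\lambda_j=\lambda(2\pi j)\ge\lambda_*e^{2\pi j}$. We prove by induction that, at $s=2\pi j$,
$$\|a-\pi N_j\|\le\frac{3\varepsilon}4,\qquad\|b-\pi N_j\|\le\frac\varepsilon4+C_0\sum_{l<j}\lambda_l^{-1}. \tag{7}$$
The constant $C_0$ and the implied constants below depend only on $d$. We take $\lambda_*$ so large that $C_0\sum_{l\ge0}\lambda_l^{-1}\le\varepsilon/4$.

On the first half period, $\|b-a\|\le2\varepsilon+\pi<4$ and $Z_-\le-1$. By (6), $a$ moves by $O(1/\lambda_j)$, so it stays within $\varepsilon$ of $\pi N_j$. Thus $|Z_l|\ge1/2$ for $1\le l\le J$, and $(w_1,\dots,w_J)=\chi(N_j)+O(1/\lambda_j)$. Since $\int_0^\pi e^{1-\lambda_j\sin s}ds=O(1/\lambda_j)$, we obtain
$$b(s)=b(2\pi j)+(s-2\pi j)(N_{j+1}-N_j)+O(1/\lambda_j).$$

On the second half period, $\int w_+\,ds=O(1/\lambda_j)$, so $b$ moves by $O(1/\lambda_j)$. This proves all assertions about $b$, and shows that $b$ stays within $\varepsilon/2$ of $\pi N_{j+1}$ on this half.

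There, $a(s)$ is a convex combination of $a(2\pi j+\pi)$, with weight $\exp(-16\int_{2\pi j+\pi}^s w_-)$, and of values of $b$ on this half. This proves (ii). Finally, $w_-\ge1/2$ where $\sin s\le-3/4$, which holds on an interval of length greater than $1$. At the end of the period we therefore have
$$\|a-\pi N_{j+1}\|\le\varepsilon/2+4e^{-8}<3\varepsilon/4.$$
This is (7) for $j+1$. ∎

### B. Retracing the Computation

Introduce three more variables $\eta,c,\tilde c$ and the polynomial
$$H=\tfrac14+\Delta_b\big((2c+\tfrac95)\Delta_a-1\big),$$
where
$$\Delta_a=\tfrac12+\tfrac7{22}(a_1-\eta),\qquad\Delta_b=1+\tfrac7{22}(b_1-\eta).$$
Fix $u(0)\in\mathcal U$ and $c_0\in\mathbb C$ with $|c_0-1|<\varepsilon$. Substituting $u=u(s)$ and $c+\mathrm i\tilde c=c_0e^{2\mathrm i\eta}$ into $H$ gives a smooth function $\mathcal H(s,\eta)$. We use the scaled quantities
$$\hat s=s/2\pi,\qquad\hat\eta=\eta/\pi,\qquad\hat a=a_1(s)/\pi,\qquad\hat b=b_1(s)/\pi.$$

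Roughly, $\mathcal H$ has a horizontal ridge at height $r$ for each run $(r,i,j)$. The ridge has a free end near $\hat s=i$, and joins the region above it near $\hat s=j$. A level curve must turn back at $j$ to get around the free end. The next two lemmas make this precise.

**Lemma III.3.** *For $s\ge0$, the following hold:*

- *S1: $\mathcal H>1/10$ if $|\hat\eta-\hat b-1|\le\varepsilon$.*
- *S2: $\mathcal H>1/10$ if $\hat\eta\in\mathbb Z$, $\hat\eta\le\hat a+\varepsilon$ and $\hat\eta\le\hat b+1$.*
- *S3: $\mathcal H<-1/10$ if $\hat\eta\le\hat b+\frac12+\varepsilon$, and either $\hat\eta\in\mathbb Z+\frac12$ or $\hat\eta\ge\hat a+\frac12-\varepsilon$.*

*Proof.* We have $0.999<7\pi/22<1$, and Lemma III.2 gives $|\hat a-\hat b|\le1.02$. The factor $\vartheta=2c+9/5$ lies in $[-0.22,3.82]$. It is at least $3.78$ for $\hat\eta\in\mathbb Z$, and negative for $\hat\eta\in\mathbb Z+\frac12$.

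In S1, $|\Delta_b|\le0.011$ and $|\Delta_a|\le1.53$. Hence $\mathcal H\ge0.25-0.011\cdot7>0.1$.

In S2, $\Delta_b\ge0$ and $\vartheta\Delta_a\ge3.78\cdot0.49>1$. Hence $\mathcal H\ge1/4$.

In S3, $\Delta_b\ge0.49$ and $\Delta_a\ge-1.03$. Also, either $\vartheta<0$ or $\Delta_a\le0.011$. In both cases $\vartheta\Delta_a\le0.23$, so $\mathcal H\le0.25-0.49\cdot0.77<-0.1$. ∎

Define the strip
$$\Sigma=\{(s,\eta):\hat s\ge\tfrac12,\ \tfrac12\le\hat\eta\le\hat b+1\}.$$
By S3 and S1, $\mathcal H<-1/10$ on its lower edge and $\mathcal H>1/10$ on its upper edge.

**Lemma III.4.** *Consider a continuous path in $\Sigma\cap\{|\mathcal H|<1/10\}$ that starts on $\hat s=1/2$ and along which $s\to\infty$. For every finite run $(r,i,j)$, the path reaches $\hat s=j$ and later returns to $\hat s<i+1$.*

*Proof.* A *passage* over a run $(r,i,j)$ is a piece of the path that starts on $\hat s=i+\frac12$, stays in $\{\hat s\ge i+\frac12,\ \hat\eta>r-\frac12\}$, and ends when it first reaches $\hat s=j+\frac12$. If $j=\infty$, it does not end.

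Consider any passage. At its start, $\hat a$ is within $\varepsilon$ of $r-1$ and $\hat b$ is within $\varepsilon$ of $r$. So S3 excludes $r-\frac12\le\hat\eta\le r+\frac12$ there. For $i+\frac12\le\hat s\le j$ we have $\hat b\ge r-\varepsilon$, so S3 excludes $\hat\eta=r+\frac12$. Consequently, on the passage,
$$\hat\eta>r+\tfrac12\quad\text{up to and including the first point with }\hat s=j. \tag{8}$$

We now show by induction on the height that every run has a passage. The only run of height one is $(1,0,\infty)$, and the whole path is a passage over it. A run $(r+1,i',j')$ lies in a run $(r,i,j)$ with $i+1\le i'$ and $j'+1\le j$. Take a passage over the latter. Start at its last visit to $\hat s=i'+\frac12$ before it reaches $\hat s=j'+\frac12$, or at its last such visit overall if $j'=\infty$. By (8), this gives a passage over $(r+1,i',j')$.

Finally, take a passage over a finite run. At its end, $\hat b\le r-1+\varepsilon$, so S1 gives $\hat\eta<\hat b+1-\varepsilon\le r$. By (8), the passage crosses $\hat\eta=r$ after reaching $\hat s=j$. For $i+1\le\hat s\le j+\frac12$ we have $\hat a\ge r-\varepsilon$, and S2 forbids a crossing. The crossing therefore has $\hat s<i+1$. ∎

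On the space of variables $\xi=(u,\eta,c,\tilde c)$, consider the commuting vector fields
$$D_1=Q(u)\cdot\partial_u,\qquad D_2=\partial_\eta-2\tilde c\,\partial_c+2c\,\partial_{\tilde c}.$$
Let $M$ be a positive integer that clears the denominators of $H$, and set
$$X=\mu\big((D_2H)D_1-(D_1H)D_2\big),\qquad\mu=M(1+\lambda^2+\eta^2).$$
This is a polynomial vector field with integer coefficients. The substitution that defines $\mathcal H$ maps solutions of the planar system
$$\frac{ds}{d\tau}=\mu\,\partial_\eta\mathcal H,\qquad\frac{d\eta}{d\tau}=-\mu\,\partial_s\mathcal H \tag{9}$$
to solutions of $d\xi/d\tau=X(\xi)$.

Call a point on the left edge of $\Sigma$ *good* if $|\mathcal H|<1/10$ and $\partial_\eta\mathcal H>0$ there, and its forward solution under (9) stays in $\Sigma$ and has $s\to\infty$ in finite time. This is a Borel condition on $(u(0),c_0,\eta)$.

**Lemma III.5.** *For every $u(0)\in\mathcal U$ and $|c_0-1|<\varepsilon$, the good points have positive one-dimensional measure.*

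*Proof.* By Sard's theorem, almost every $E\in(-1/10,1/10)$ is a regular value of $\mathcal H$ and of its restriction to the left edge. For such $E$, the closed set $\Sigma\cap\{\mathcal H=E\}$ is a one-dimensional manifold. Its boundary consists of finitely many points on the left edge.

Along this edge, $\mathcal H$ goes from below $E$ to above $E$. So the entry points, where $\partial_\eta\mathcal H>0$, outnumber the exit points by one. A compact arc of the level set joins one entry to one exit. Hence some entry starts a noncompact component. The solution of (9) traverses this component, and $s\to\infty$ along it.

Since $\mu\ge e^{2s}+\eta^2$, the coarea formula gives
$$\int dE\int_{\Sigma\cap\{\mathcal H=E\}}\frac{d(\text{length})}{\mu|\nabla\mathcal H|}\le\int_\Sigma\frac{ds\,d\eta}{\mu}<\infty.$$
The travel time is thus finite for almost every $E$. So the Lipschitz function $\mathcal H(\pi,\cdot)$ maps the good points onto almost all of an interval, and they cannot form a null set. ∎

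### C. Proof of Theorem III.1

Add two scalar variables, write $\zeta=(\xi,v,z)\in\mathbb R^n$, and define
$$G(\zeta)=z\,\big(X(\xi),\ -v\,\nabla\cdot X(\xi),\ 1\big).$$
Then $\nabla\cdot G=1$. Define $F$ and $\rho$ by (3), with $h=|x|^{2\deg G}$. The field $F$ is polynomial with integer coefficients and vanishes at $0$. Also $\rho=|x|^{-\alpha}$, with $\alpha=2n+2\deg G$, and (4) is the identity in (a).

Points with $z=0$ are equilibria of $G$. On every other forward orbit, $|\zeta|\ge|z|\ge|z(0)|>0$. Hence all forward solutions of $F$ are bounded, and (a) follows.

For (b), consider the points $\zeta$ with $z>0$ whose component $\xi$ comes from a good point. At $s=\pi$, the map $(u(0),c_0,\eta)\mapsto\xi$ is a diffeomorphism onto an open subset of the hyperplane $p=0$. By Lemma III.5 and Fubini's theorem, our points have positive measure in the hyperplane $p=0$ of $\mathbb R^n$. At these points, $G$ is transverse to the hyperplane, because its $p$-component is $z\mu q\,\partial_\eta\mathcal H\ne0$. Their forward orbits therefore cover a set of positive measure, and so do the inverted orbits.

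Moving $x$ along its orbit changes $T_x$ by a bounded amount. It thus suffices to treat the inverse $x$ of one of these points. Constants may now depend on $x$.

Parametrize the orbit of $G$ by the time $\tau$ of (9). Then $z=z(0)+\tau$ is bounded, since the point is good. Because $D_1$ and $D_2$ commute and $\nabla\cdot D_2=0$, along the orbit we have
$$\nabla\cdot X=X(\log\mu)+\mu(D_2H)\,\nabla\cdot Q
=\frac d{d\tau}\Big(\log\mu+\int_0^{s}(\nabla\cdot Q)(u(s'))\,ds'\Big).$$
Solving $dv/d\tau=-v\,\nabla\cdot X$ gives
$$v=\frac{\text{const}}{\mu}\exp\Big(-\int_0^s(\nabla\cdot Q)(u(s'))\,ds'\Big).$$
Thus $v$ depends only on the present position $(s,\eta)$, however far the computation has run before.

The field $Q$ is polynomial, $u(s)=O(e^s)$, and $\eta=O(s)$ on $\Sigma$. Hence, for some integer $C_1$,
$$e^s\le|\zeta|\le\exp(\exp(C_1s)) \tag{10}$$
along the orbit. In particular, $\phi_t(x)\to0$.

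On this bounded solution, $|F(y)|\le L|y|$ for some $L$, so $|\phi_t(x)|\ge|x|e^{-Lt}$. Let $(r,i,j)$ be a finite run, and let $t$ be the first time at which $\hat s=j$. The lower bound in (10) gives $j\le C_2(1+t)$, with an integer $C_2$ independent of the run.

By Lemma III.4, at some later time $s<2\pi(i+1)$. By the upper bound in (10), the solution then has norm at least $1/\beta(i)$, where
$$\beta(i)=3^{3^{7C_1(i+1)}}.$$
Therefore $t\le T_x(\beta(i))$, and
$$j\le C_2\big(1+T_x(\beta(i))\big)\qquad\text{for every finite run }(r,i,j).$$

Let $B$ be as in (b). After changing finitely many values, we may assume $B\ge T_x$ everywhere. Lemma II.2, applied to $i\mapsto C_2(1+B(\beta(i)))$, shows that $\mathcal K$ is computable from $B$. ∎

## IV. Case of a Prescribed Margin

In this section, we return to $C^1$ systems (1) and compare $\nabla\cdot(\rho F)$ with $\rho|F|/|x|$, the quantity in Rantzer's integrability condition [1]. The auxiliary notation of Section III is no longer in force. Let $\kappa:(0,1]\to(0,\infty)$ be continuous and nondecreasing, and put
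$$\Psi(r)=\int_r^1\kappa(s)\,\frac{ds}s.$$

**Definition IV.1 (Margin).** A strict Lyapunov density has *margin* $\kappa$ if, for all $x\neq0$ near the origin,
$$\nabla\cdot(\rho F)(x)\ge\kappa(|x|)\,\frac{\rho(x)|F(x)|}{|x|}.$$

**Theorem IV.2 (Margins that give a rate).**

*(a) Suppose $\Psi(0+)=\infty$. If (1) has a strict Lyapunov density of order $k$ and margin $\kappa$, then for almost every $x$,*
$$|\phi_t(x)|\le C(x)\exp\Big(-\frac{\Psi(t^{-1/k})}{2k}\Big),\qquad t\ge1.$$

*(b) Suppose $\Psi(0+)<\infty$, and let $\delta(t)>0$ be nonincreasing with limit $0$. There is a system (1) on $\mathbb R^4$, with a strict Lyapunov density of order $23$ and margin $\kappa$, such that*
$$\limsup_{t\to\infty}\frac{|\phi_t(x)|}{\delta(t)}=\infty\qquad\text{for almost every }x. \tag{11}$$
*The density is a rational function that depends on neither $\kappa$ nor $\delta$.*

*Remark 3.* Part (b) uses nearly resonant frequencies. They are a classical source of arbitrarily fast growth in algebraic differential equations [13], [14], and the category argument is of the kind used in [15]. The irrational case of Lemma IV.3 is related to Atkinson's recurrence theorem [16]. What is added here is compatibility with a fixed density and with every margin below the threshold.

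We first construct the systems for (b). Replace $\kappa$ by
$$\tilde\kappa(r)=2r^2\int_r^\infty\kappa(\min(s,1))\,\frac{ds}{s^3}=2\int_1^\infty\kappa(\min(ru,1))\,\frac{du}{u^3},$$
which is at least $\kappa$ on $(0,1]$. By differentiation and Fubini's theorem, we may thus assume
$$\kappa\in C^1(0,\infty),\qquad0\le r\kappa'(r)\le2\kappa(r),\qquad\int_0^1\kappa(r)\,\frac{dr}r<\infty. \tag{12}$$

Identify $\mathbb R^4$ with $\mathbb C^2$, and define
$$S(w)=\frac{\operatorname{Re}w\,\operatorname{Im}w}{1+|w|^2+(\operatorname{Re}w)^2},\qquad A(\zeta)=S(\zeta_1\zeta_2)\,S(\zeta_1\bar\zeta_2),\qquad\sigma(\zeta)=\kappa(1/|\zeta|).$$
For $0<\omega<1$, let
$$G_\omega(\zeta)=\big((\mathrm i+A+\sigma)\zeta_1,\ (\mathrm i\omega-A+\sigma)\zeta_2\big).$$
We have $|A|\le1/4$, and $A$ is constant along the divergence-free field $(\zeta_1,-\zeta_2)$. Hence, with $r=1/|\zeta|$,
$$\nabla\cdot G_\omega=4\kappa(r)-r\kappa'(r)\ge2\sigma. \tag{13}$$

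Off the two complex axes, use the coordinates $z=|\zeta_1\zeta_2|$, $\ell=\log|\zeta_1/\zeta_2|$ and $\theta_j=\arg\zeta_j$. Then $|\zeta|^2=2z\cosh\ell$, and the volume element is $\frac12z\,dz\,d\ell\,d\theta_1d\theta_2$. With time $\tau$, the equations become
$$\dot z=2\sigma z,\qquad\dot\ell=2A(z,\theta),\qquad\dot\theta=(1,\omega). \tag{14}$$
Off the axes $z$ increases, and on them $|\zeta|$ increases. So solutions stay away from $0$, grow at most exponentially, and exist for all $\tau\ge0$.

Choose a probability measure $\mathsf P$, equivalent to Lebesgue measure, whose density is at most a constant times $\sigma$. Lemma II.1 with $\rho=1$ gives
$$\int\!\!\int_0^\infty f(\zeta(\tau))\,d\tau\,d\mathsf P\le C\int f\,d\zeta\qquad(f\ge0), \tag{15}$$
with $C$ independent of $\omega$.

**Lemma IV.3.** *For almost every initial state, $z(\tau)\to\infty$ if $\omega$ is irrational, and $z(\tau)$ is bounded if $\omega$ is rational.*

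*Proof.* Since $S$ is odd in $\operatorname{Im}w$, the function $A(z,\cdot)$ has mean zero on the torus.

Let $\omega$ be irrational, and consider a solution with $\sup z\le Z$. Then $z$ converges, and equidistribution of $\theta$ gives $\ell(\tau)=o(\tau)$. So the time spent in $\{z\le Z,\ |\ell|\le L\}$, divided by $L$, tends to infinity with $L$. The volume of this set is $O(L)$. By (15) and Fatou's lemma, these solutions form a null set for each $Z$.

Now let $\omega$ be rational. As $z\to\infty$, $S(ze^{\mathrm i\varphi})$ converges uniformly to
$$S_\infty(\varphi)=\frac{\sin2\varphi}{3+\cos2\varphi}=2\sum_{j\ge1}(-1)^{j-1}(3-2\sqrt2)^j\sin2j\varphi.$$
Let $\bar A(\theta)$ be the average of $S_\infty(\theta_1+\theta_2)S_\infty(\theta_1-\theta_2)$ over the periodic orbit through $\theta$. Averaging keeps the modes $e^{2\mathrm i(j(\theta_1+\theta_2)+l(\theta_1-\theta_2))}$ with $j(1+\omega)+l(1-\omega)=0$. There are such modes with $jl\ne0$, and their coefficients are nonzero. Hence the real-analytic function $\bar A$ is nonzero almost everywhere.

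Suppose that $\bar A(\theta(0))\ne0$ and $z\to\infty$. Then $\ell(\tau)/\tau\to2\bar A(\theta(0))$, so $|\zeta(\tau)|$ grows at least exponentially. By (12), $\int_0^\infty\sigma\,d\tau<\infty$. But then (14) shows that $z$ is bounded, a contradiction. ∎

*Proof of Theorem IV.2.* (a) Let $f(y)=\min(|y|,1)^k$. By Lemma II.1, for almost every $x$,
$$I=\int_0^\infty e^{\Gamma_t(x)/2}f(\phi_t(x))\,dt<\infty.$$
Since $|F(y)|\le L|y|$ on the unit ball, $\log f(\phi_t(x))$ is $kL$-Lipschitz in $t$. Also, $\Gamma_t$ is nondecreasing. Integrating over $[t,t+1]$ therefore gives
$$f(\phi_t(x))\le e^{kL}\,I\,e^{-\Gamma_t(x)/2}. \tag{16}$$

Next, $\min_{s\le t}f(\phi_s(x))\le I/t$. So for large $t$, the solution has reached radius $(I/t)^{1/k}$ by time $t$. Fix $r_0\le\min(|x|,1)$ such that the margin inequality holds in the ball of radius $r_0$. In that ball, $\gamma\ge\kappa(r)|\dot r|/r$ along the solution, where $r$ is its norm. Since $\kappa$ is bounded,
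$$\Gamma_t(x)\ge\Psi\big((I/t)^{1/k}\big)-\Psi(r_0)\ge\Psi(t^{-1/k})-C(x).$$
The right side tends to infinity. By (16), $f(\phi_t(x))=|\phi_t(x)|^k$ for large $t$, and the stated bound follows.

(b) For $N\ge1$, let $O_N$ be the set of $\omega\in(0,1)$ such that
$$\mathsf P\big(|\zeta(\tau)|\,\delta(\tau)<1/N\text{ for some }\tau>N\big)>1-2^{-N}.$$
This set is open, by continuous dependence on $\omega$ and Fatou's lemma.

To show that it is dense, fix a rational $\omega_0$ and put $\epsilon=2^{-N-2}$. By Lemma IV.3, there is $Z$ with $\mathsf P(\sup z<Z)>1-\epsilon$ at $\omega_0$.

The function $\sigma$ is integrable over $\{z\le2Z,\ |\zeta|\ge1\}$. Indeed, for fixed $z$, the substitution $u=\log z+|\ell|$ bounds its integral in $\ell$ by $2\int_{-\log2}^\infty\kappa(e^{-u/2})\,du$, which is finite by (12). By (15) and Markov's inequality, there is therefore $R$ such that, for every $\omega$,
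$$\mathsf P\Big(\int_0^\infty\sigma\,1_{\{z\le2Z,\ |\zeta|>R\}}\,d\tau\ge\tfrac13\Big)<\epsilon. \tag{17}$$

Choose $T>N$ with $R\,\delta(T)<1/N$. For $\omega$ close to $\omega_0$, we still have $\mathsf P(z(T)<Z)>1-\epsilon$. If $\omega$ is also irrational, almost every solution with $z(T)<Z$ climbs from $z=Z$ to $z=2Z$ after time $T$. During this climb, (14) gives $\int\sigma\,d\tau=\frac12\log2>\frac13$. By (17), with probability greater than $1-2\epsilon$ there is a time $\tau>T$ at which $|\zeta(\tau)|\le R$. Hence $\omega\in O_N$, and $O_N$ is dense.

By Baire's theorem, the irrational numbers in $\bigcap_NO_N$ form a residual set. For each of them, the Borel–Cantelli lemma gives
$$\liminf_{\tau\to\infty}|\zeta(\tau)|\,\delta(\tau)=0\qquad\text{almost everywhere}. \tag{18}$$

It remains to invert. For $x\in\mathbb C^2$, put $w_1=x_1x_2$, $w_2=x_1\bar x_2$, and
$$U_j=|x|^8+|w_j|^2+(\operatorname{Re}w_j)^2,\qquad V_j=\operatorname{Re}w_j\,\operatorname{Im}w_j.$$
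Write $\Lambda_\omega x=(\mathrm ix_1,\mathrm i\omega x_2)$ and $Wx=(x_1,-x_2)$. With $h=|x|^2U_1U_2$, formula (3) becomes
$$\begin{aligned}
F_\omega&=h\,\big(\Lambda_\omega x-\kappa(|x|)x\big)+V_1V_2\big(|x|^2Wx-2\langle x,Wx\rangle x\big),\\
\rho&=\frac1{|x|^{10}U_1U_2}.
\end{aligned} \tag{19}$$
The field $F_\omega$ is $C^1$ on $\mathbb R^4$, vanishes at $0$, and has bounded forward solutions. Since $\rho\le|x|^{-26}$, equations (4) and (13) show that $\rho$ is a strict Lyapunov density of order $23$. They also give $\nabla\cdot(\rho F_\omega)\ge2h\kappa(|x|)\rho$. Near the origin $|F_\omega|/|x|\le2h$, so $\rho$ has margin $\kappa$.

The two times are related by $d\tau=h\,dt$. For irrational $\omega$, almost every solution tends to $0$ by Lemma IV.3. Along such a solution $h\to0$, so eventually $t\ge\tau$. As $\delta$ is nonincreasing, (18) implies (11). ∎

## V. Examples

The examples below lie above, near and below the threshold of Theorem IV.2.

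**Example V.1.** Suppose that $F$ and a strict Lyapunov density $\rho$ are both positively homogeneous. Then $\rho$ has some finite order $k$. The functions $\nabla\cdot(\rho F)$ and $\rho|F|/|x|$ have the same degree, so compactness of the unit sphere gives a constant margin $c>0$. Almost every solution is therefore $O(t^{-c/(2k^2)})$.

**Example V.2.** The margin $\kappa(r)=1/\log(e/r)$ has $\Psi(r)=\log\log(e/r)$. For a density of order $k$, it gives the rate $O((\log t)^{-1/(2k)})$. For every $\beta>1$, the margin $(\log(e/r))^{-\beta}$ allows arbitrarily slow convergence.

**Example V.3.** The margin $\kappa(r)=r^2$ already satisfies (12). In this case, (19) is a polynomial field of degree $21$, affine in $\omega$, and the single identity
$$\nabla\cdot(\rho F_\omega)=2|x|^{-6}$$
certifies the whole family. Nevertheless, for each $\delta$ as in Theorem IV.2(b), property (11) holds for a residual set of $\omega\in(0,1)$.

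## VI. Conclusion

A Lyapunov density bounds the time that almost every solution spends away from an equilibrium, but even for polynomial systems with integer coefficients it need not give a computable settling time. For strict densities of finite order, a margin $\kappa$ guarantees a rate in general exactly when $\int_0^1\kappa(r)\,dr/r$ diverges. We have not minimized the dimension or the degree in Theorem III.1, and we do not know whether its set of positive measure can be made to have full measure.

## References

[1] A. Rantzer, "A dual to Lyapunov's stability theorem," *Systems & Control Letters*, vol. 42, 2001.

[2] U. Vaidya and P. G. Mehta, "Lyapunov measure for almost everywhere stability," *IEEE Trans. Automatic Control*, vol. 53, 2008.

[3] Ö. Karabacak, R. Wisniewski and J. Leth, "On the almost global stability of invariant sets," arXiv:1609.07539.

[4] P. Lorenzetti and G. Weiss, "The strong stability of the Perron-Frobenius semigroup and almost global attractivity," arXiv:2607.07331.

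[5] D. S. Jagt and M. M. Peet, "Lyapunov functions can exactly quantify rate performance of nonlinear differential equations," arXiv:2601.01538.

[6] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoretical Computer Science*, vol. 138, 1995.

[7] D. S. Graça, M. L. Campagnolo and J. Buescu, "Computability with polynomial differential equations," *Advances in Applied Mathematics*, vol. 40, 2008.

[8] D. S. Graça and N. Zhong, "An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable," arXiv:1409.1163.

[9] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058.

[10] "Turing's equations are Turing universal," arXiv:2612.19500.

[11] C. H. Bennett, "Logical reversibility of computation," *IBM J. Research and Development*, vol. 17, 1973.

[12] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

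[13] N. M. Basu, S. N. Bose and T. Vijayaraghavan, "A simple example for a theorem of Vijayaraghavan," *J. London Math. Soc.*, vol. 12, 1937.

[14] O. Bournez and A. Pouly, "A universal ordinary differential equation," arXiv:1702.08328.

[15] A. Fathi and M. R. Herman, "Existence de difféomorphismes minimaux," *Astérisque*, vol. 49, 1977.

[16] G. Atkinson, "Recurrence of co-cycles and random walks," *J. London Math. Soc. (2)*, vol. 13, 1976.
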